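# Small Topics and the Parallel Complexity of Collapsed Gibbs Sampling for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collapsed Gibbs sampling for latent Dirichlet allocation (LDA) is widely regarded as inherently sequential, and distributed implementations such as AD-LDA settle for approximating it. We examine this belief for fixed symmetric priors and sweeps that visit the $N$ tokens in uniformly random order. The relevant quantity turns out to be $\omega$, the smallest share of the counts held by any topic during the sweep. For every corpus and every initial state, the sweep can be reproduced *exactly*, with high probability in $\omega^{-1}N^{o(1)}$ parallel time, at a logarithmic overhead in work. Conversely, for every $\varepsilon>0$, predicting one sweep on a worst-case corpus from a worst-case state is P-hard, even with three topics and $\omega\ge N^{-\varepsilon}$. The same construction gives an unconditional trade-off between synchronization and fidelity. On worst-case inputs, two machines whose communication is polynomial in the vocabulary size $W$ need $\Omega(W/\log N)$ synchronizations to approximate a single sweep.

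**Index Terms**—topic model, Gibbs sampling, parallel processing, P-hardness, communication complexity

## 1 Introduction

Topic models [2] are commonly learned by collapsed Gibbs sampling [3], in which each update depends on all the updates before it. To use many processors, Newman et al. [4] introduced AD-LDA, which samples from stale counts and periodically merges the results. Ihler and Newman [1] rearranged this computation so that only the topic totals are stale, and bounded the error of each individual draw. Their work rests on two premises: that the exact sampler is sequential by nature, and that parallel efficiency must be traded against fidelity. They also suggest that the approximation works because topic totals are large, and the share of the smallest topic appears in their heuristic scaling analysis.

Existing theory does not settle either premise. Partially collapsed samplers [5] are exact and parallel, but they run a different Markov chain. Liu and Yin [6], following Feng et al. [7], simulate single-site dynamics exactly by a fixed-point iteration with shared random numbers, provided the Dobrushin influence matrix has bounded norm. In LDA one token can open an empty topic to many others, and this norm can be polynomial in $N$. Related methods require a smooth target [8] or an oracle for conditional marginals [9]. On the negative side, P-completeness results are known for some other Markov chains [10], [11]. However, random order often removes such obstacles, as it does for the greedy independent set algorithm [12].

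We show that the answer depends on the topic totals. Throughout, the priors are fixed and a sweep visits the tokens in uniformly random order. Let $\omega$ be the smallest share held by any topic during the sweep.

- **Large topics permit exact parallel sampling (Theorem 5).** A simple algorithm always returns the sequential sampler's output. With high probability it takes parallel time $\omega^{-1}\exp(O(\sqrt{\log N\log\log N}))$. For $T$ topics that remain comparable in size, this is $TN^{o(1)}$. Nothing is assumed about document lengths, word frequencies or mixing, and the bound holds during burn-in.
- **Small topics can make sampling sequential (Theorem 8).** With three topics and $\omega\ge N^{-\varepsilon}$, one sweep from a suitable state on a suitable corpus evaluates any given circuit, despite the random order and the sampling noise.
- **Synchronization can be unavoidable (Theorem 9).** On worst-case inputs, protocols that exchange only count tables need a number of synchronizations per sweep that is nearly linear in the vocabulary size. This requires no complexity assumption.

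The iteration behind the first result is that of [6]. The new ingredient is a bound on how suddenly the counts can grow (Theorem 4), which replaces the influence condition.

## 2 Latent Dirichlet Allocation

The corpus has $N$ tokens and $W$ distinct words, and the model has $T\le N$ topics. The document and word priors $\alpha,\beta>0$ are fixed, and $\gamma=\min(\alpha,\beta)$. The letter $C$ denotes constants depending only on $\alpha$ and $\beta$, and $N$ is assumed large.

We call both documents and words *nodes*, so that a token is an edge $\{u,v\}$ between its document and its word. A *cell* is a pair $(u,t)$ of a node and a topic. Its *count* $x_{ut}$ is the number of tokens at $u$ assigned to $t$, plus $\alpha$ if $u$ is a document or $\beta$ if $u$ is a word. The *topic total* is $c_t=\sum_{\text{words }w}x_{wt}$.

To update a token $\{u,v\}$, the sampler removes it from the counts and draws its topic from

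$$p(t)\propto x_{ut}\,x_{vt}/c_t. \tag{1}$$

Algorithm 1 makes this draw using exponential variables.

```
Algorithm 1: A shuffled sweep of collapsed Gibbs sampling.
  draw a uniform permutation σ of the tokens;
  draw independent E[k,t] ~ Exponential(1);
  for k = 1..N do
      remove the token σ(k) = {u,v} from the counts;
      assign it the topic t minimizing E[k,t]·c[t] / (x[u,t]·x[v,t]);
      add it back to the counts;
```

We write $x_{ut}(k)$ and $c_t(k)$ for the values after $k$ steps, and define

$$\omega=\min_{0\le k\le N}\ \min_t\ \frac{c_t(k)}{\sum_s c_s(k)}.$$

Always $\omega\le 1/T$.

Using the same exponential variables for two distributions $p,p'$ gives a standard coupling [6], [13]. Both draws select $t$ with probability

$$\frac1{\sum_s\max(p_s/p_t,\ p'_s/p'_t)}\ \ge\ \frac{\min(p_t,p'_t)}{\sum_s\max(p_s,p'_s)}.$$

Summing over $t$ gives

$$\Pr(\text{the two draws differ})\le\|p-p'\|_1. \tag{2}$$

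## 3 Exact Parallel Gibbs Sampling for LDA

Algorithm 2 takes a window of consecutive positions and samples all of them from stale counts, much as AD-LDA would. It then replays the window with the same random numbers, correcting each token's counts using the previous pass. It accepts the window if the last replay changes nothing. The algorithm does not need to know $\omega$.

```
Algorithm 2: Parallel sampling by replay.
  draw σ and E as in Algorithm 1;
  k ← 0;  m ← 1;  J ← ⌈4 log₂ N⌉ + 2;
  while k < N do
      I ← {k+1, ..., min(k+m, N)};
      let pass 0 give each position in I its current topic;
      for j = 1..J do
          for p in I in parallel do
              form the state in which positions k+1..p−1
                  have their topics from pass j−1;
              apply step p of Algorithm 1 to this state,
                  obtaining the topic of p in pass j;
      if passes J−1 and J agree
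          then commit pass J;  k ← max I;  m ← 2m;
          else m ← m/2;
```

We measure cost on a parallel random access machine with unit-cost arithmetic.

**Theorem 1:** Given the same $\sigma$ and $E$, Algorithms 1 and 2 return the same assignments. Each pass takes polylogarithmic parallel time, and the total work is $O(NT\log N)$.

*Proof:* If two consecutive passes agree, induction on position shows that they agree with Algorithm 1. A window of length one is always accepted, so the algorithm terminates.

After the window's tokens are sorted by node, a pass consists of prefix sums and minimizations, with work $O(|I|T)$. Accepted windows have total length $N$. The rejected windows that immediately follow an accepted window of length $m$ have total length at most $4m$. □

## 4 Analyzing the Number of Passes

### 4.1 Growth Rates

Let $U(k)$ be the set of $N-k$ tokens not yet visited at time $k$. For a token $i=\{u,v\}$, put

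$$Z_i=\sum_t \frac{x_{ut}x_{vt}}{c_t},\qquad q_i(t)=\frac{x_{ut}x_{vt}}{c_tZ_i}.$$

Removing $i$ changes each count by a factor of at most $1+1/\gamma$. Hence $q_i$ is within a constant factor of its sampling distribution (1).

An *arrival* in cell $(u,t)$ occurs when a token at $u$ is visited and receives topic $t$, whatever its old topic was. Define the *growth rates*

$$r_{ut}(k)=\frac1{N-k}\sum_{i=\{u,v\}\in U(k)}\frac{x_{vt}(k)}{c_t(k)Z_i(k)},\qquad \rho(k)=\max_{u,t}r_{ut}(k). \tag{3}$$

Step $k+1$ is an arrival in $(u,t)$ with conditional probability $\Theta(r_{ut}(k)x_{ut}(k))$. Also, $\rho(k)\le1/\gamma$.

Set $\ell=20\ln N$ and $K=2+4\ell/\gamma$. Let $S$ be a sum of adapted variables in $[0,1]$, and let $A$ be its *compensator*, the sum of their conditional means. Both $e^{S-2A}$ and $e^{A/2-S}$ have mean at most one. Therefore, except with probability $2N^{-10}$,

$$S\le2A+\ell\qquad\text{and}\qquad A\le2S+\ell. \tag{4}$$

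We apply (4) to $O(N^5)$ sums, each specified by at most one cell and at most three times or pass numbers. Let $\mathcal E$ be the event that all these inequalities hold, so that $\Pr(\mathcal E)\ge1-O(N^{-5})$.

**Theorem 2:** On $\mathcal E$, every cell has the following properties.

(a) $\sum_{k<N}r_{ut}(k)\le C\ell$.

(b) For every $k$, during the next $(N-k)/16$ steps the count stays at least $x_{ut}(k)/K$, whichever topics those steps assign.

*Proof:* (a) A visited token does not move again, so after $j$ arrivals the count is at least $\gamma+j$. The sum of $\gamma/x_{ut}$ over all arrivals is therefore at most $C\ell$. Its compensator is $\Theta(\sum_k r_{ut}(k))$, and (4) applies.

(b) Write $x=x_{ut}(k)$. Each of these steps removes a token from the cell with conditional probability at most $2x/(N-k)$. By (4) there are at most $x/4+\ell$ removals. The count thus stays at least $\max(\gamma,\,3x/4-\ell)\ge x/K$. □

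### 4.2 Convergence Within a Window

**Theorem 3:** With probability $1-O(N^{-2})$, for every $k$, a window starting at time $k$ is accepted if its length is at most $\ell^{-8}\min\{N-k,\ 1/\rho(k)\}$.

*Proof:* Fix $k$, write $\rho=\rho(k)$, and let $m$ be the largest permitted length. Later positions do not affect earlier ones, so it suffices to treat this length.

Let $x^j(p)$ be the counts obtained by giving positions $k+1,\dots,p$ their topics from pass $j$. For every $j$, these counts depend only on $\sigma$ and $E$ up to position $p$. Call $p$ *good* if $x^j(p')$ is within a factor $K$ of $x(k)$ in every cell, for all $j\le J$ and $k\le p'\le p$. The topic totals are then also within a factor $K$.

Condition on the randomness up to a good position $p-1$. The token $\sigma(p)$ is uniform on a subset of $U(k)$ of at least half its size. In every pass, its sampling distribution is at most $CK^6q_{\sigma(p)}$, with $q$ evaluated at time $k$. So the probability of an arrival in $(u,t)$ is at most $CK^6\rho\,x_{ut}(k)$.

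Apply (4) to these arrivals, stopped at the first position that is not good. Each pass then has at most $x_{ut}(k)/4+\ell$ arrivals in the cell. Together with Theorem 2(b), this shows that on $\mathcal E$ every position is good.

Next suppose that $p-1$ is good, and that passes $j$ and $j-1$ differ at $d$ positions before $p$. Interpolate linearly between their two count vectors. Along this segment, the distribution (1) satisfies

$$\sum_t|\mathrm dp(t)|\le2\sum_tp(t)\,\bigl|\mathrm d\log(x_{ut}x_{vt}/c_t)\bigr|.$$

By (2), if $\sigma(p)=i=\{u,v\}$, then passes $j+1$ and $j$ differ at $p$ with probability at most

$$CK^7\sum_tq_i(t)\left(\frac{|\Delta x_{ut}|}{x_{ut}(k)}+\frac{|\Delta x_{vt}|}{x_{vt}(k)}+\frac{|\Delta c_t|}{c_t(k)}\right),$$

where $\Delta$ is the difference between the two vectors. Now average over $i$. The first two terms are controlled by (3). For the third,

$$\frac1{N-k}\sum_{i\in U(k)}\frac{q_i(t)}{c_t}=\sum_{\text{words }w}\frac{r_{wt}x_{wt}}{c_t}\le\rho.$$

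The average is thus at most $CK^7\rho d$.

Let $D_j$ be the expected number of positions $p$ such that $p-1$ is good and passes $j$ and $j-1$ differ at $p$. We have shown that $D_{j+1}\le CK^7\rho mD_j\le D_j/2$. Since $D_1\le N$, we get $D_J\le N^{-3}$. A union bound over $k$ completes the proof. □

### 4.3 Large Topics Prevent Sudden Growth

Theorem 2(a) limits the total growth of each cell. It does not limit $\rho$, because different cells might grow rapidly one after another. We now show that a cell can grow suddenly only if neighboring cells have grown almost as suddenly. When all topics are large, each stage of such a cascade involves far fewer tokens than the last, so the cascade is short.

Define

$$\Gamma=e^{\sqrt{\ln N\ln\ln N}},\qquad \lambda=\lceil\ell^6\rceil,\qquad j_*=\left\lceil\frac{\ln 2N}{\ln(\Gamma/16)}\right\rceil,\qquad H=\lambda^{j_*+1}.$$

Then $H=\Gamma^{O(1)}$.

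**Theorem 4:** On $\mathcal E$, the following holds for all integers $k,h$ with $1\le h\le\min\{k,\ \omega(N-k)/\Gamma\}$. If no topic total varies by more than a factor of four during the times $k-h,\dots,k$, then $\rho(k)\le H/h$.

*Proof:* If $h<\lambda^{j_*}$, the claim follows from $\rho\le1/\gamma$. Otherwise, put $h_j=\lfloor h/\lambda^j\rfloor$ and $k_j=k-h_j$.

Call a cell *$j$-fresh* at time $p\in[k_j,k]$ if the number of its arrivals since time $k_j$ is at least its count at time $k_j$ plus $10\ell$. A $j$-fresh cell remains $j$-fresh. Let $M_j$ be the total number of arrivals during $(k_j,k]$ in cells that are $j$-fresh at time $k$. Then:

- $M_0\le2N$;
- either $M_j=0$ or $M_j\ge10\ell$;
- at any time in $[k_j,k]$, the counts of the $j$-fresh cells sum to at most $2M_j$.

Fix $j\le j_*$ and $p\in[k_{j+1},k]$. We divide the terms of $r_{ut}(p)$ in (3) into three classes. For the term of token $i=\{u,v\}$, let $s$ denote the current topic of $i$.

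*Class 1: $x_{vt}(p)\le x_{vs}(p)$.* Since $Z_i\ge x_{us}x_{vs}/c_s$, the term is at most $c_s/(c_tx_{us})$. At most $x_{us}$ tokens at $u$ have topic $s$. This class therefore contributes at most

$$\frac1{N-p}\sum_s\frac{c_s}{c_t}\le\frac1{\omega(N-k)}\le\frac1{\Gamma h}. \tag{5}$$

*Class 2: the other terms for which $(v,t)$ is not $j$-fresh at time $p$.* Take any $p'\in[k_j,k_{j+1}]$. By Theorem 2(b) and the assumption on the totals,

$$x_{vt}(p)\le2x_{vt}(k_j)+10\ell\le C\ell K\,x_{vt}(p'),\qquad Z_i(p')\le4K^2Z_i(p).$$

Moreover, $U(p)\subseteq U(p')$ and $N-p'\le2(N-p)$. So this class contributes at most $C\ell^4r_{ut}(p')$. There are at least $h_j/2$ choices of $p'$. Averaging over them and using Theorem 2(a) bounds the contribution by

$$C\ell^5/h_j. \tag{6}$$

*Class 3: all remaining terms.* Here $(v,t)$ is $j$-fresh and $x_{vs}<x_{vt}$. For a given fresh cell, at most $Tx_{vt}$ tokens at $v$ satisfy this inequality. So at time $p$, at most $2TM_j$ tokens in the whole corpus have a term of Class 3.

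Give each arrival during $(k_{j+1},k]$ the class that its term had just before the step. Consider a cell that is $(j+1)$-fresh at time $k$. Let $x$ be its count at time $k_{j+1}$, and let $n\ge x+10\ell$ be its number of arrivals since then. By (5) and (6), its arrivals of Classes 1 and 2 have compensator at most

$$Ch_{j+1}\left(\frac1{\Gamma h}+\frac{\ell^5}{h_j}\right)(x+n)\le\frac{x+n}8.$$

By (4), they number at most $(x+n)/4+\ell\le n/2$. Hence at least half of the arrivals counted by $M_{j+1}$ have Class 3.

The steps in $(k_{j+1},k]$ that visit a token with a Class 3 term have compensator at most $2TM_jh/(N-k)$. This is at most $2M_j/\Gamma$, because $T\omega\le1$. Each step makes two arrivals, so (4) gives

$$M_{j+1}\le16M_j/\Gamma+4\ell.$$

Iterating gives $M_{j_*}\le1+8\ell<10\ell$, and so $M_{j_*}=0$. Class 3 is therefore empty for $j=j_*$. Applying (5) and (6) at $p=k$, with $h_{j_*}\ge h/(2\lambda^{j_*})$, gives $\rho(k)\le H/h$. □

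We can now prove the first main result.

**Theorem 5:** Fix $\alpha,\beta>0$. For every corpus and every initial assignment, Algorithm 2 reproduces the shuffled sweep exactly. With probability at least $1-1/N$, its parallel time is at most

$$\omega^{-1}\exp\!\big(O(\sqrt{\log N\log\log N})\big).$$

*Proof:* Exactness is Theorem 1. Assume that $\mathcal E$ and the conclusion of Theorem 3 hold.

Start a new *epoch* whenever some topic total differs by more than a factor of two from its value at the start of the current epoch. The $j$th insertion into topic $t$ raises $c_t$ from a value of at least $\beta+j-1$. The $j$th-to-last removal lowers it to a value of at least $\beta+j-1$. So $\log c_t$ has total variation $O(\ell)$, and there are $O(T\ell)$ epochs.

For a time $k$ in an epoch that began at $e$, put

$$h(k)=\min\{k-e,\ \lfloor\omega(N-k)/\Gamma\rfloor\}.$$

By Theorems 3 and 4, any window starting at $k$ with length at most $h(k)/(H\ell^8)$ is accepted. An acceptance that directly follows a rejection therefore advances $k$ by at least $\max\{1,\ h(k)/(2H\ell^8)\}$.

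When $h(k)=k-e$, these advances increase $k-e$ geometrically, so there are $O(H\ell^9)$ of them per epoch. Otherwise they decrease $N-k$ geometrically, so there are $O(\Gamma H\ell^9/\omega)$ of them in all.

A run of consecutive acceptances has length $O(\ell)$, since the window doubles each time. Rejections never outnumber acceptances, and each window takes $J=O(\ell)$ passes. Since $T\le1/\omega$, the total time is $\Gamma^{O(1)}/\omega$. □

The quantity $\omega$ can be observed during the run. Since $c_t\ge W\beta$, the time is also at most $(T+N/W)N^{o(1)}$ with the same probability, whatever the topic sizes.

## 5 Lower Bounds for Small Topics

We now show that small topics permit the cascades excluded by Theorem 4, and that these cascades can compute. We use three topics, labeled $0$, $1$ and $2$.

### 5.1 An Idealized Network

A *network* is a bipartite set of nodes joined by *bundles* of *working tokens*. Each node $u$ has a positive integer *resistance* $y_u$ and nonnegative integer *seeds* $m_{u1},m_{u2}$. For $t\in\{1,2\}$, let $x_{ut}$ be the prior of $u$, plus $m_{ut}$, plus the number of working tokens at $u$ that have taken topic $t$.

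The working tokens are visited once each, in uniformly random order. A token $\{u,v\}$ takes topics $0,1,2$ with probabilities proportional to

$$y_uy_v,\qquad x_{u1}x_{v1},\qquad x_{u2}x_{v2}. \tag{7}$$

The counts $x_{u1},x_{u2}$ never decrease. The network has *size* $B$ if $B$ bounds the number of nodes, each resistance, and the total number of seeds and working tokens.

**Theorem 6:** For a network of size $B$ and an integer $M\ge B^3$, there is a corpus of $\Theta(MB^6)$ tokens, containing the working tokens, and an initial assignment with the following property. The shuffled sweep can be coupled to the network so that, with probability $1-O(1/B)$, the working tokens take the same topics, no other token changes topic, and $\omega=\Theta(B^{-6})$.

*Proof:* Put $Y=B^3$, and start all working tokens in topic $0$. For each topic, add an *anchor* document and an anchor word. Then add the following tokens.

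- Join the two anchors of topic $0$ by $MY^2$ tokens of topic $0$.
- For $t=1,2$, join the two anchors of topic $t$ by $M$ tokens of topic $t$.
- Join each network node $u$ to the anchors of the opposite kind. Use $y_uY$ tokens of topic $0$ for anchor $0$, and $m_{ut}$ tokens of topic $t$ for anchor $t\in\{1,2\}$.

Suppose no added token has yet changed topic. Up to factors $1+O(B^{-2})$, we then have $c_1=c_2=M$, $c_0=MY^2$ and $x_{u0}=y_uY$. So (1) and (7) differ by $O(B^{-2})$ in total variation for each working token, and $\omega=\Theta(Y^{-2})$.

It remains to bound the probability of a first change among the added tokens. Until then, an anchor's counts in topics other than its own equal its prior. The weights in (1) are therefore as follows.

| Added token | Weight of its own topic | Weight of the other topics |
|---|---|---|
| In a bundle of $n$ tokens between anchors | $\Omega(n)$ | $O(1/M)$ |
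| From $u$ to anchor $0$ | $\Omega(y_uY)$ | $O(B/M)$ |
| From $u$ to anchor $1$ or $2$ | $\Omega(1)$ | $O(B/M)$ |

Summing the ratios over all added tokens gives $O(B^2/M)=O(1/B)$. □

### 5.2 Evaluating a Circuit in One Sweep

Consider a layered monotone circuit. Layer $0$ contains the inputs, odd layers contain AND gates, and positive even layers contain OR gates. Every gate has at least one incoming wire, and its incoming wires all come from the preceding layer. The output is an OR gate. Evaluating such circuits is P-complete under logarithmic-space reductions [14]. Let $G$ be the total number of inputs, gates and wires.

Topic $1$ represents true and topic $2$ represents false. OR layers *favor* topic $1$, and AND layers favor topic $2$. Thus a gate has the favored value exactly when one of its predecessors does.

In the construction, wires deposit a small amount of each predecessor's topic at a gate. A clock then starts an urn competition at the gate, biased toward the favored topic. The clocks are started by timers, whose counts grow at a rate proportional to their square and so blow up at predictable times. This imposes an order on the layers even though the tokens are shuffled.

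**Theorem 7:** For every sufficiently large integer $Q\ge G^4$, there is a network of size $Q^{602}$ with a marked word $w$ such that, with probability $1-O(Q^{-1/2})$, the final counts satisfy

$$x_{wv}\ge\tfrac18Q^4\,x_{w\bar v}.$$

Here $v\in\{1,2\}$ is the circuit's value and $\bar v=3-v$.

*Proof:* Put $\delta=Q^{-1}$, $\eta=Q^{-3}$, $\tau_i=3i\delta$ and $s_i=\tau_i+100\eta$.

*Construction.* Seeds not mentioned below are zero.

- Each input or gate is a node of resistance $Q^{96}$. It is a word in even layers and a document in odd layers. An input has seed $Q^{106}$ in the topic of its value. The output gate is the marked word.
- Each wire is a bundle of $Q^{90}$ tokens.
- Each layer $i\ge1$ has a *clock* node of resistance $Q^{117}$. It is joined to each gate of that layer by an *amplifier* bundle of $Q^{106}$ tokens.
- For each layer $i\ge1$ and each $t\in\{1,2\}$ there is a *timer*. It consists of two nodes $p,p'$, each with resistance $Q^{360}$ and seed $m=Q^{120}$ in topic $t$, joined by $\lceil Q^{600}/\tau_i\rceil$ tokens.
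- A *feed* bundle joins $p$ to the clock of layer $i$. It has $4Q^{110}$ tokens if $t$ is favored in that layer, and $Q^{110}$ otherwise.

Clock and timer nodes are made documents or words as bipartiteness requires.

Generate the order by giving the working tokens independent uniform times in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $O(1/Q)$, every bundle of $n$ tokens has $ns\pm n^{2/3}$ visits by time $s$, for all $s$. We condition on such times. All the times $s_i$ used below are $O(G/Q)$, and so are less than one.

We use the following fact about a sequence of trials.

> (F) If the conditional odds of success are at least $o_j$ whenever exactly $j$ successes have occurred, then the expected number of failures is at most $\sum_j1/o_j$.

*Step 1: timers.* Consider the timer for layer $i$ and topic $t$. Until a token of its bundle takes topic $3-t$, the weight of that topic in (7) is $O(Q^{110})$. Hence this happens with probability $O(Q^{601+110-720})=O(Q^{-9})$.

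Otherwise, after $j$ tokens of the bundle have taken topic $t$, the odds that the next one does are

$$(1+O(Q^{-10}))\,(m+j)^2/Q^{720}.$$

The error term accounts for the feed and the priors. The number of visits needed for the first $Q^{125}$ successes is therefore stochastically between two sums of independent geometric variables. Both sums have mean $Q^{600}(1+O(Q^{-5}))$ and standard deviation $O(Q^{540})$. By Chebyshev's inequality, success number $Q^{125}$ occurs within $\eta/2$ of $\tau_i$, except with probability $O(Q^{-2})$.

By (F), the expected number of later failures is $O(Q^{595})$. There are at least $Q^{597}/4$ visits during $[\tau_i+\eta/2,\ \tau_i+\eta]$. So with probability $1-O(Q^{-2})$,

$$x_{pt}\le2Q^{125}\ \text{ before }\tau_i-\eta,\qquad x_{pt}\ge Q^{597}/8\ \text{ after }\tau_i+\eta.$$

*Step 2: clocks.* A clock's counts always lie between $\gamma$ and $6Q^{110}$, and topic $0$ has weight $Q^{477}$ on a feed. A feed token visited before $\tau_i-\eta$ therefore takes topic $0$, and one visited after $\tau_i+\eta$ takes its timer's topic, each except with probability $O(Q^{-120})$. A union bound covers all feed tokens.

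The amplifiers add only $o(Q^{107})$ to a clock. At any time $s\ge s_i$, its favored and unfavored counts are thus within $10Q^{107}$ of $4Q^{110}(s-\tau_i)$ and $Q^{110}(s-\tau_i)$, respectively. We obtain:

- (C1) Up to time $s_i$, both counts are $O(Q^{107})$.
- (C2) From time $s_i$ on, the ratio of the favored count to the other lies in $[3,5]$.
- (C3) From time $s_i+\delta$ on, both counts are at least $Q^{109}/2$.

*Step 3: gates.* For a gate in layer $i$, let $X$ be its count in the topic of its correct value, and let $\bar X$ be its count in the opposite topic. We claim:

- (a) Up to time $s_i$, both $X$ and $\bar X$ are at most $Q^{91}$.
- (b) At time $s_i$, $X\ge Q^{89}/4$.
- (c) At time $s_i+2\delta$, $X+\bar X\ge Q^{105}/4$.
- (d) At all times, $\bar X\le Q^{101}$.

By (c) and (d), $X\ge Q^{105}/8$ from time $s_{i+1}-\delta$ on. Inputs satisfy this bound and (d) at all times.

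We stop the process when any claim, including those of Steps 1 and 2, first fails. It suffices to bound the probability that each claim is the first to fail. Let $V\le GQ^{90}$ be the number of unvisited wire tokens at the gate, counting incoming and outgoing wires. A wire token never increases $X+V$ or $\bar X+V$.

*Claim (a).* Topic $0$ has weight $Q^{213}$ on an amplifier. By (C1), an amplifier token visited before $s_i$ multiplies the conditional mean of either count by at most $1+O(Q^{-106})$. The same holds for $X+V$ and $\bar X+V$. The product of these factors is $O(1)$. The maximal inequality for nonnegative supermartingales bounds the failure probability by $O(G/Q)$.

*Claim (b).* Some predecessor has the same value as the gate. Its wire has at least $Q^{89}/2$ visits during $[s_i-\delta,s_i]$. By (a) and (d), the odds that such a token takes the correct topic are at least

$$\frac{(Q^{105}/8)\,X}{Q^{192}+Q^{101}Q^{91}}=\frac X{16Q^{87}}.$$

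By (F), the expected number of failures is $O(Q^{87}\log Q)$. So (b) fails with probability $O(Q^{-2}\log Q)$.

*Claim (c).* The amplifier has at least $Q^{105}/2$ visits during $[s_i+\delta,s_i+2\delta]$. By (C3), the odds of a nonzero topic are at least $(X+\bar X)/(2Q^{104})$. By (F), (c) fails with probability $O(Q^{-1}\log Q)$.

*Claim (d), when the correct value is favored.* We show that $R=(\bar X+V)/\sqrt X$ is a supermartingale from time $s_i$ on. Wire tokens cannot increase it. An amplifier token increments $X$ and $\bar X$ with probabilities $fX$ and $g\bar X$, where $f\ge3g$ by (C2). Since $X\ge2$, the expected relative change in $R$ is at most

$$g-fX\Big(1-\sqrt{\tfrac X{X+1}}\Big)\le g-\frac{fX}{2(X+1)}\le0.$$

By (a) and (b), $R\le4Q^{46.5}$ at time $s_i$. Always $X\le2Q^{106}$, so a violation of (d) requires $R\ge Q^{48}/2$. This has probability $O(Q^{-3/2})$.

*Claim (d), when the correct value is not favored.* Now every predecessor has the gate's value. Until $s_{i+1}$, every neighbor across a wire has count at most $Q^{101}$ in the favored topic, by (d) for predecessors and (a) for successors. Up to that time, the conditional mean of $\bar X$ is multiplied by at most:

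- $1+Q^{-91}$ for each wire token;
- $1+O(Q^{-106})$ for each amplifier token before $s_i$;
- $1+5/(Q^{89}/4+j)$ for the $(j+1)$st amplifier token after $s_i$ that takes a nonzero topic.

The last factor follows from (b) and (C2): given that its topic is nonzero, the token increments $\bar X$ with probability at most $5\bar X/(X+\bar X)$. Dividing $\bar X$ by the running product of these factors gives a supermartingale with initial value $O(1)$. The full product is $O(Q^{85})$. Hence $\bar X\le Q^{90}$ up to time $s_{i+1}$, except with probability $O(Q^{-5})$.

From $s_{i+1}$ on, apply the same argument to $\bar X+V$, which starts below $Q^{91}$. Wire tokens do not increase it. By (c), the amplifier factors are now $1+5/(Q^{105}/4+j)$, with product $O(Q^5)$. So it reaches $Q^{101}$ with probability $O(Q^{-5})$.

Summing over all timers, clocks and gates, the failure probability is $O((G^2+G\log Q)/Q)=O(Q^{-1/2})$. Claims (c) and (d) at the output gate give the result. □

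### 5.3 Parallel Time and Synchronization

Say that an algorithm *approximates* a sweep if the law of its word–topic count table is within total variation distance $1/4$ of the law under Algorithm 1. It need not use the sampler's random numbers.

**Theorem 8:** Fix $\alpha,\beta,\varepsilon>0$, and let $T=3$. The input is a corpus, an initial assignment and a marked word $w$. It is promised that for some $v\in\{1,2\}$, with probability at least $0.99$, the shuffled sweep has $\omega\ge N^{-\varepsilon}$ and ends with $x_{wv}\ge100\,x_{w\bar v}$. Determining $v$ is P-hard under logarithmic-space reductions.

Consequently, if such sweeps can be approximated in $N^{o(1)}$ time with polynomially many processors, then every problem in P has a bounded-error algorithm with subpolynomial time and polynomially many processors.

*Proof:* Apply Theorem 7 with $Q$ a large constant multiple of $G^4$. Then apply Theorem 6 with $B=Q^{602}$ and $M=B^{3+\lceil7/\varepsilon\rceil}$. The corpus has polynomial size, and $\omega=\Theta(B^{-6})\ge N^{-\varepsilon}$ with the required probability. It can be written out using a constant number of counters of logarithmic length. An approximate sweep reveals $v$ with probability at least $0.74$. □

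For the unconditional bound, let two machines each hold some of the documents, with their initial assignments. They have shared randomness and unlimited computing power. In one *synchronization*, each sends a message to the other. At the end, one designated machine outputs a count table.

We use Yehudayoff's pointer-chasing bound [15], which sharpens that of Nisan and Wigderson [16]. Alice and Bob hold independent uniform functions $f_A,f_B$ on $\{0,\dots,n-1\}$. Let $p_0=0$, $p_1=f_A(p_0)$, $p_2=f_B(p_1)$, and so on. A protocol with $k$ alternating messages, starting with Bob, that finds the parity of $p_k$ with probability at least $2/3$ must send $\Omega(n/k)-O(k\log n)$ bits.

**Theorem 9:** Fix $\alpha,\beta>0$ and $A\ge1$. For infinitely many $N$ there is a family of inputs (corpus, initial assignment and document split) with $N$ tokens, three topics and $W=N^{\Theta(1)}$ words, for which the following holds. Any protocol that sends at most $W^A$ bits in total, and approximates the shuffled sweep on the whole family, uses $\Omega(W/\log N)$ synchronizations.

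*Proof:* Let $n=2^q$ and $k=\lfloor n^{1/(A+2)}\rfloor$. We build a circuit in which layer $2j$ has $2q$ nodes, representing the bits of $p_j$ and their negations.

Layer $2j-1$ has one AND gate for each possible pointer $p$. This gate reads the $q$ literals that specify $p$ in layer $2j-2$. It feeds the $q$ literals that specify $f(p)$ in layer $2j$, where $f=f_A$ for odd $j$ and $f=f_B$ for even $j$. One further AND gate reads a literal and its negation and feeds all of layer $2j$, so that every OR gate has a predecessor. The output is the last bit of $p_k$.

Apply Theorem 7 with $Q=n^8$, and Theorem 6 with $M=B^3$. AND gates are documents, and each layer needs only $O(1)$ clock and timer words. Therefore $W=\Theta(kq)$ and $N=n^{\Theta(1)}$.

The documents for the gates of layer $2j-1$ depend only on the function used at step $j$, and we give them to its owner. All other documents depend on neither function, and we give them to Alice. Each player can thus construct their part of the input without communicating.

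An approximate sweep reveals the parity of $p_k$ with probability $3/4-o(1)$. A protocol with fewer than $k/2$ synchronizations can be run, and this answer announced, within $k$ alternating messages starting with Bob. It must then send $\Omega(n/k)$ bits, whereas $W^A=o(n/k)$. Hence at least $k/2=\Omega(W/\log N)$ synchronizations are needed. □

On two machines, AD-LDA and its word-block version send $O(WT\log N)$ bits per synchronization. Theorem 9 therefore applies to them, and to any other method that exchanges count tables. The reference chain here is the shuffled sweep. The per-draw bound of [1] compares against a sweep in block order and is not contradicted.

## 6 Conclusion

For shuffled sweeps with fixed priors, the topic totals singled out in [1] separate two regimes. If every topic keeps an $N^{-o(1)}$ share of the counts, collapsed Gibbs sampling can be run exactly in $N^{o(1)}$ parallel time per sweep, with high probability, on any corpus and from any state. If shares of $N^{-\varepsilon}$ are allowed, even approximating one sweep is P-hard in the worst case.

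These results are asymptotic, and they concern the cost of running the chain rather than its mixing time. The lower bounds use long documents, a prepared initial state and very large polynomials, so they do not describe typical text. It remains open to find the best exponent of $1/\omega$, to decide whether the factor $N^{o(1)}$ can be made polylogarithmic, and to determine whether hard states can arise from a uniformly random initialization.
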